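# Nearly optimal deterministic evaluation of nonexpansive split constraints in bilevel pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many constraint evaluations a deterministic method needs for a Lipschitz pseudomonotone variational inequality with $N\ge2$ split fixed point constraints in Hilbert spaces. Suppose that the constraint mappings are nonexpansive, that the linear operators have norm at most one, and that a solution lies within a known distance $R$ of the initial point. Put $\rho=R/\varepsilon\ge1$. For the split constraints alone, the maximal-residual rule makes every residual at most $\varepsilon$ with $O(N\rho^2)$ evaluations. We construct a deterministic method for the whole problem that needs $O((N\rho+\sqrt N\rho^2)\log^2N)$ constraint evaluations. It also makes polynomially many evaluations of the pseudomonotone operator, a count that we do not optimize. For large $\rho$, we prove that in $\ell_2$ no deterministic method improves the constraint count by more than logarithmic factors. In contrast, for $N\ge7$, one demimetric constraint raises the complexity to order $N\rho^2$. Given an a priori bound on the solution, the method also yields a strongly convergent algorithm for the bilevel problem with a strongly monotone Lipschitz upper level.

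**Keywords and Phrases:** Split common fixed point problem, pseudomonotone operator, demimetric mapping, bilevel variational inequality, deterministic oracle complexity.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J25, 65K15, 65Y20.

## 1. Introduction

Throughout, $\mathcal H,\mathcal H_1,\dots,\mathcal H_N$ are real Hilbert spaces, $C\subset\mathcal H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. Given $A:\mathcal H\to\mathcal H$, the variational inequality problem (VIP) asks for a point of
$$\mathrm{VI}(C,A)=\{p\in C:\langle Ap,x-p\rangle\ge0\ \ \forall x\in C\}.$$
Given bounded linear operators $\mathcal T_i:\mathcal H\to\mathcal H_i$ and mappings $S_i:\mathcal H_i\to\mathcal H_i$, the split common fixed point problem (SCFPP), which goes back to [6], asks for $p$ with $\mathcal T_ip\in\mathrm{Fix}(S_i)$ for every $i$. Ceng, Ghosh, Rehman and Zhao [5], building on [8, 17], combined the two in the bilevel pseudomonotone variational inequality problem (BPVIP):
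$$\text{Find }x^*\in\Omega:=\mathrm{VI}(C,A)\cap\bigcap_{i=1}^N\mathcal T_i^{-1}\mathrm{Fix}(S_i)\ \text{ such that }\ \langle Fx^*,p-x^*\rangle\ge0\quad\forall p\in\Omega. \tag{1}$$
Here $A$ is pseudomonotone, $F$ is strongly monotone, and the $S_i$ are demimetric. They proved strong convergence of an inertial subgradient extragradient method, without a rate.

The methods of [5, 8] evaluate all $N$ constraints in each iteration and select the largest and the smallest residual. For $\|\mathcal T_i\|\le1$ and quasi-nonexpansive $S_i$, the basic step is as follows.

**Algorithm 1.1** (maximal-residual rule; compare [5, 8]). Given $x_n$, choose $i$ maximizing $\|(I-S_i)\mathcal T_ix_n\|$, and set $x_{n+1}=x_n-\frac12\mathcal T_i^*(I-S_i)\mathcal T_ix_n$.

Call $x$ an *$\varepsilon$-solution* if
$$x\in C,\qquad \|x-P_C(x-Ax)\|\le\varepsilon,\qquad \max_i\|(I-S_i)\mathcal T_ix\|\le\varepsilon .$$
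Let $\operatorname{dist}(x_0,\Omega)\le R$ and $\rho=R/\varepsilon\geq 1$. Each step of Algorithm 1.1 lowers the squared distance to every solution of the SCFPP by at least a quarter of the squared maximal residual. Hence, for $A=0$ and $C=\mathcal H$, it reaches an $\varepsilon$-solution within $N(4\rho^2+1)$ evaluations. The inertial and correction terms of [5, 8] are intended to speed up such iterations. This raises the question of how much speed-up any deterministic method can achieve.

For one nonexpansive mapping, the optimal count is of order $\rho$ and is attained by Halpern's iteration [12, 15]. Variance reduction treats averages of many operators [3, 19], but an average can have a small residual when its terms do not. When the $S_i$ are projections, the individual residuals are convex functions, so smoothing [14] and the randomized method of Carmon, Jambulapati, Jin and Sidford [4] apply. The residual of a general nonexpansive mapping is not convex. For such mappings we know of no earlier deterministic bound below order $N\rho^2$. In finite-sum convex minimization, moreover, Woodworth and Srebro [18] showed that saving a factor $\sqrt N$ requires randomization.

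We prove that the deterministic complexity for nonexpansive $S_i$ is, up to logarithmic factors and for large $\rho$,
$$N\rho+\sqrt N\,\rho^2. \tag{2}$$
The factor saved over $N\rho^2$ is of order $\min\{\sqrt N,\rho\}$, and no randomness is used. The upper bound (Theorem 3.6) allows $\|\mathcal T_i\|\le1$ and a Lipschitz pseudomonotone VIP, whose evaluations are counted separately. The lower bound (Theorem 4.1) holds already for the common fixed point problem in $\ell_2$. For $N\ge7$, Theorem 4.5 shows that a single demimetric mapping destroys the saving. Thus the maximal-residual rule has the optimal order on the demimetric class, while a pseudomonotone constraint is compatible with (2).

Our method sweeps through the constraints forwards and backwards, as symmetric Kaczmarz methods do [2]. Its main new feature is a tree of correction vectors. These force the points at which different constraints are evaluated to have almost the same mean. Difficult constraints are duplicated, following the reweighting idea of Clarkson [7].

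Section 2 collects the tools. Section 3 gives the method, its complexity, and its application to (1). Section 4 constructs the worst-case examples.

## 2. Preliminaries

We write $\mathbb B(x,r)$ for a closed ball and $t^+=\max\{t,0\}$.

**Definition 2.1.** A self-mapping $S$ of a Hilbert space is

(i) *nonexpansive* if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y$;

(ii) *pseudomonotone* if $\langle Sx,y-x\rangle\ge0$ implies $\langle Sy,y-x\rangle\ge0$;

(iii) *$\xi$-demimetric* [16], where $\xi<1$, if $\mathrm{Fix}(S)\ne\emptyset$ and $\langle x-Sx,x-p\rangle\ge\frac{1-\xi}2\|x-Sx\|^2$ for all $x$ and all $p\in\mathrm{Fix}(S)$. The case $\xi=0$ is quasi-nonexpansiveness.

By contraposition, a pseudomonotone $A$ also satisfies
$$\langle Ax,y-x\rangle>0\ \Longrightarrow\ \langle Ay,y-x\rangle>0. \tag{3}$$
If $A$ is continuous and pseudomonotone, then $\mathrm{VI}(C,A)$ is closed and convex. If $S$ is nonexpansive, then $\mathrm{Fix}(S)$ is closed and convex, and $I-S$ is demiclosed at zero [1].

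The next lemma is a standard estimate from nonlinear ergodic theory.

**Lemma 2.2.** *Let $S$ be nonexpansive and $G=\frac15(I-S)$. Then*
$$\langle Gx-Gy,x-y\rangle\ge\tfrac52\|Gx-Gy\|^2. \tag{4}$$
*If $g_k=Gy_k$ for $k=1,\dots,n$, and bars denote arithmetic means, then*
$$\tfrac52\|G\bar y-\bar g\|^2\le\frac1n\sum_k\langle g_k,y_k-\bar y\rangle .$$

*Proof.* Expanding $\|Sx-Sy\|^2\le\|x-y\|^2$ gives (4). Apply (4) to the pairs $(y_k,\bar y)$, average, and use the convexity of $\|\cdot\|^2$. □

**Lemma 2.3** (Haugazeau's construction [10]). *Let $\Omega$ be nonempty, closed and convex, let $u\in\mathcal H$, and let $d>0$. Start with $c=u$. Whenever a closed half-space $H\supset\Omega$ with $\operatorname{dist}(c,H)\ge d$ is supplied, replace $c$ by the projection of $u$ onto $H\cap\{x:\langle u-c,x-c\rangle\le0\}$. Then at all times*
$$\langle u-c,p-c\rangle\le0\quad\text{and}\quad\|c-p\|\le\|u-p\|\qquad\forall p\in\Omega,$$
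*and at most $\operatorname{dist}(u,\Omega)^2/d^2$ replacements occur.*

*Proof.* By induction both half-spaces contain $\Omega$, so the first inequality persists. It implies $\|c-p\|^2+\|c-u\|^2\le\|u-p\|^2$. A new point $c'$ satisfies $\|c'-u\|^2\ge\|c-u\|^2+\|c'-c\|^2\ge\|c-u\|^2+d^2$. □

## 3. Main results and complexity estimates

We work under the following conditions, with $N\ge2$.

(C1) $A:\mathcal H\to\mathcal H$ is pseudomonotone and $1$-Lipschitz on $\mathcal H$.

(C2) Each $S_i$ is nonexpansive, and $\|\mathcal T_i\|\le1$.

(C3) We are given $x_0$ and $0<\varepsilon\le R$, and some $p_0\in\Omega$ satisfies $\|p_0-x_0\|\le R$.

**Remark 3.1.** Other known bounds on the Lipschitz constant and on $\|\mathcal T_i\|$ reduce to these by scaling. A $\xi$-strict pseudocontraction $S$, such as the one in [5, Example 4.1], can be replaced by the nonexpansive mapping $\xi I+(1-\xi)S$. The residuals are rescaled accordingly.

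Put $G_i=\frac15(I-S_i)$ and
$$M=R+\|Ax_0\|,\qquad r=\frac{\varepsilon^2}{200M},\qquad L=\lceil\log_2(4N)\rceil,\qquad J=2^L,$$
$$B=\min\Big\{R,\frac{\varepsilon\sqrt N}{36}\Big\},\qquad h=\frac{2B}{\sqrt J},\qquad \ell=\Big\lceil\frac{144L^2B}{\varepsilon}\Big\rceil .$$
Then $L\ge3$, $4N\le J<8N$, $h\le\min\{B,\varepsilon/36\}$ and $\ell\ge4L^2$.

The set of $\varepsilon$-solutions of the VIP need not be convex, so we use instead the convex set
$$K=\{x:\operatorname{dist}(x,C)\le r,\ \ \langle As,x-s\rangle\le20rM\ \ \forall s\in Z\},\qquad Z=C\cap\mathbb B(x_0,5R).$$
Note that $\|As\|\le5M$ on $Z$. The next lemma reaches $K$ by normalized steps, a classical device for generalized monotone problems [11].

**Lemma 3.2.** *For every $w\in\mathbb B(p_0,2R)$ one can compute a point $\Pi w\in K\cap\mathbb B(x_0,3R)$ such that*
$$\langle w-\Pi w,\Pi w-p\rangle\ge0\qquad\forall p\in\Omega.$$
*The computation is deterministic. It uses $O((R/r)^4)$ evaluations of $A$ and $P_C$, and none of the $S_i$.*

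*Proof.* Put $\tau=r^2/(80R)$ and $T=\lceil37R/\tau\rceil$, so that $\tau\le r$ and $T\tau^2\le r^2/2$. To test a point $q\in\mathbb B(x_0,3R)$, compute
$$y_1=P_Cq,\qquad y_{t+1}=P_C\big(y_t-\tau Ay_t/\|Ay_t\|\big)\quad(1\le t\le T),$$
with the convention $0/0=0$.

*Case 1: $\|y_t-q\|>r$ for some $t$.* For $p\in\Omega$, pseudomonotonicity gives $\langle Ay_k,y_k-p\rangle\ge0$ for all $k$. Hence $\|y_t-p\|^2\le\|q-p\|^2+r^2/2$, and so
$$\langle y_t-q,p-q\rangle\ge\tfrac14\|y_t-q\|^2.$$
This is a half-space containing $\Omega$, at distance more than $r/4$ from $q$.

*Case 2: all $y_t$ lie in $\mathbb B(q,r)$.* We claim that $q\in K$. Clearly $\operatorname{dist}(q,C)\le r$. Suppose that $\langle As,q-s\rangle>20rM$ for some $s\in Z$. For $s'\in\mathbb B(s,r)$ we have $\|y_t-s'\|\le10R$, whence
$$\langle As',y_t-s'\rangle\ge\langle As,q-s\rangle-10rM-10rR>0.$$
By (3), $\langle Ay_t,y_t-s'\rangle>0$ for all such $s'$. Therefore $Ay_t\ne0$ and $\langle Ay_t,y_t-s\rangle>r\|Ay_t\|$. This gives $\|y_{t+1}-s\|^2\le\|y_t-s\|^2-\tau r$. Summing,
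$$37Rr\le T\tau r\le\|y_1-s\|^2-\|y_{T+1}-s\|^2\le2r\cdot18R,$$
a contradiction.

Now run Lemma 2.3 with $u=w$ and $d=r/4$, testing each current point, and stop when Case 2 occurs. All tested points lie in $\mathbb B(p_0,2R)\subset\mathbb B(x_0,3R)$. There are at most $64R^2/r^2+1$ tests, and each costs $O(R^2/r^2)$ evaluations. □

The method uses $J$ *slots*, numbered $0,\dots,J-1$. Slot $0$ represents the VIP and is always active. Any other slot is unused, or is active for one constraint $i(j)$, or has been retired. A retired slot keeps its data and is never used again.

The letter $D$ ranges over the dyadic intervals $\{a2^k,\dots,(a+1)2^k-1\}$ of slots, where $0\le k\le L$. Each slot lies in $L+1$ of them. Every $D$ carries a correction $z_D\in\mathcal H$, and we put
$$\|z\|_*^2=\frac1{L+1}\sum_D\|z_D\|^2.$$

---

**Algorithm 1** (symmetric sweeps around a center $c$)

**Initialization:** Set $v=c$. Set to zero the corrections $z_D$, the offsets $u_j\in\mathcal H_{i(j)}$ $(j\ge1)$, the vectors $\Gamma_j\in\mathcal H$, and the numbers $m_j$ and $Q$. Give each constraint a *group* consisting of one slot. Steps 1–3 form a *cycle*, which is performed at most $\ell$ times.

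**Step 1.** Visit the active slots in increasing order with $\sigma=1$, and then in decreasing order with $\sigma=-1$. At a visit to slot $j$, compute
$$w=v+\frac{\sigma}{L+1}\sum_{D\ni j}z_D .$$

- If $j=0$, put $\gamma=w-\Pi w$, and add $\langle\gamma,\Pi w-c\rangle$ to $m_0$.
- If $j\ge1$ and $i=i(j)$, put
$$y=\mathcal T_iw+u_j,\qquad g=G_iy,\qquad\gamma=\mathcal T_i^*g.$$
Add $\langle g,y-\mathcal T_ic\rangle$ to $m_j$, and add $\|g\|^2$ to $Q$.

In both cases update
$$v\leftarrow v-\gamma,\qquad z_D\leftarrow z_D-\sigma\gamma\quad(D\ni j),\qquad\Gamma_j\leftarrow\Gamma_j+\gamma .$$
After the second visit to a slot $j\ge1$, subtract its two values of $g$ from $u_j$.

**Step 2.** Put $V=\|v-c\|^2+\|z\|_*^2+\sum_j\|u_j\|^2+Q$.

- If $V>B^2$, stop and return the half-space $\{x:2\langle v-c,x-c\rangle\ge V\}$.
- Otherwise, if $m_j<-B\|\Gamma_j\|$ for some $j\ge0$, stop and return the half-space $\{x:\langle\Gamma_j,x-c\rangle\le m_j\}$.

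**Step 3.** Retire each active slot $j\ge1$ with $\|u_j\|>h$ or $m_j>16hB$. When all slots in the current group of a constraint are retired, give that constraint a new group of twice as many unused slots.

**Output:** After $\ell$ cycles, return $\hat x=P_C\bar q$, where $\bar q$ is the mean of the $2\ell$ points $\Pi w$.

---

**Algorithm 2**

Run the construction of Lemma 2.3 with $u=x_0$ and $d=B/2$, calling Algorithm 1 at each current point $c$. When Algorithm 1 returns a point $\hat x$, stop and output $(c,\hat x)$.

---

In the next three lemmas we assume $\|c-p_0\|\le R$. Lemmas 3.3 and 3.4 are proved together by induction over the cycles, and they show that Algorithm 1 is well defined.

**Lemma 3.3.** *The mapping $\Pi$ is only called at points of $\mathbb B(p_0,2R)$. A half-space returned in Step 2 contains $\Omega$ and has distance more than $B/2$ from $c$. At the end of each cycle, $\sum_{j\ge0}m_j\le2Q$.*

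*Proof.* Fix $p\in\mathcal H$. A visit changes $\|v-p\|^2+\|z\|_*^2$ by exactly
$$-2\langle\gamma,w-p\rangle+2\|\gamma\|^2 .$$
For slot $0$ this equals $-2\langle\gamma,\Pi w-p\rangle$. For $j\ge1$ we have $\|\gamma\|\le\|g\|$, and the update of $u_j$ changes $\|u_j\|^2$ by at most the sum of $-2\langle g,u_j\rangle+2\|g\|^2$ over the two visits. Consequently, immediately before and after each visit to slot $0$,
$$\|v-p\|^2+\|z\|_*^2+\sum_j\|u_j\|^2\le\|c-p\|^2-2\sum_{j\ge0}\big(m_j-\langle\Gamma_j,p-c\rangle\big)+4Q. \tag{5}$$
Taking $p=c$ proves the last assertion.

Now let $p\in\Omega$. By Lemma 3.2 and (4), with sums over the visits to the slot in question,
$$\begin{aligned}m_0-\langle\Gamma_0,p-c\rangle&=\sum\langle\gamma,\Pi w-p\rangle\ge0,\\ m_j-\langle\Gamma_j,p-c\rangle&=\sum\langle g,y-\mathcal T_{i(j)}p\rangle\ge\tfrac52\sum\|g\|^2\qquad(j\ge1).\end{aligned}\tag{6}$$
So (5) yields
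$$\|v-p\|^2+\|z\|_*^2+\sum_j\|u_j\|^2+Q\le\|c-p\|^2. \tag{7}$$
Since $\|w-v\|\le\|z\|_*$, the next call of $\Pi$ is at a point with $\|w-p_0\|\le\sqrt2R$. This proves the first assertion inductively.

Inequality (7) says that $2\langle v-c,p-c\rangle\ge V$. The first half-space in Step 2 therefore contains $\Omega$, and its distance from $c$ is $V/(2\|v-c\|)\ge\sqrt V/2>B/2$. The second contains $\Omega$ by (6), and its distance from $c$ exceeds $B$. □

**Lemma 3.4.** *Step 3 never runs out of slots, and each constraint receives at most $L$ groups.*

*Proof.* When Step 3 is reached, $V\le B^2$ and $m_j\ge-B\|\Gamma_j\|$ for all $j$. In particular, $\sum_j\|u_j\|\le B\sqrt J$. For $j\ge1$ we have $\Gamma_j=-\mathcal T_{i(j)}^*u_j$, and $\sum_{j\ge0}\Gamma_j=c-v$. Hence
$$\sum_{j\ge0}\|\Gamma_j\|\le B+2B\sqrt J .$$
By Lemma 3.3,
$$\sum_{j\ge1}m_j^+\le2Q+B\sum_{j\ge0}\|\Gamma_j\|\le3B^2+2B^2\sqrt J\le4B^2\sqrt J .$$
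Thus at most $J/8$ slots satisfy $m_j>16hB$. Fewer than $B^2/h^2=J/4$ slots satisfy $\|u_j\|>h$. So fewer than $3J/8$ slots are retired, including those retired in this step.

A constraint with groups of sizes $1,2,\dots,2^e$ has requested $1+2(2^e-1)$ slots, and at least $2^e-1$ of them are retired. The total requested is therefore less than $N+3J/4\le J$. This also gives $e+1\le L$. □

The next identity is the purpose of the corrections. Write $\hat w=w-\gamma$ at each visit, so that $\hat w=\Pi w$ at slot $0$. Superscripts $\pm$ indicate the sign $\sigma$ of a visit.

**Lemma 3.5.** *For every slot $j$ there is a linear map $\Lambda_j$, with $\|\Lambda_jz\|\le(L+1)\|z\|_*$, that has the following property. If $j$ is active in a cycle that takes $(v,z)$ to $(v',z')$, then*
$$\hat w_j^++\hat w_j^-=v+v'+\Lambda_jz'-\Lambda_jz. \tag{8}$$

*Proof.* Put $\gamma_k^\pm=0$ for inactive slots, and let $\delta_k=\gamma_k^+-\gamma_k^-$. At the two visits to $j$, the current values of the main iterate are
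$$v-\sum_{k<j}\gamma_k^+\qquad\text{and}\qquad v'+\sum_{k\le j}\gamma_k^- .$$
For $D\ni j$, the value of $z_D$ at the first visit minus its value at the second is $\gamma_j^++\sum_{k\in D,\,k>j}\delta_k$. It follows that
$$\hat w_j^++\hat w_j^-=v+v'-\sum_{k<j}\delta_k+\frac1{L+1}\sum_{D\ni j}\ \sum_{k\in D,\,k>j}\delta_k .$$

The slots other than $j$ are partitioned by the $L$ siblings $D_1,\dots,D_L$ of the proper dyadic intervals containing $j$. On each $D_a$, the coefficient of $\delta_k$ in this formula is a constant $\alpha_a\in[-1,1]$ that depends only on $j$. Also $\sum_{k\in D}\delta_k=z_D-z_D'$ for every $D$. So (8) holds with $\Lambda_jz=-\sum_a\alpha_az_{D_a}$, and the norm bound follows from the Cauchy–Schwarz inequality. □

**Theorem 3.6.** *Under (C1)–(C3), Algorithm 2 outputs an $\varepsilon$-solution $\hat x$ after*
$$O\big((N\rho+\sqrt N\rho^2)\log^2N\big)$$
*evaluations of individual mappings $S_i,\mathcal T_i,\mathcal T_i^*$, and $O((M/\varepsilon)^{10}\log^2N)$ evaluations of $A$ and $P_C$. The implied constants are absolute. Moreover,*
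$$\|\hat x-c\|\le\varepsilon\sqrt N,\qquad\langle x_0-c,p-c\rangle\le0\ \ \forall p\in\Omega,\qquad\langle As,\hat x-s\rangle\le\frac{\varepsilon^2}8\ \ \forall s\in Z. \tag{9}$$

*Proof.* We proceed in four steps.

**Step 1. The cost.** By Lemmas 2.3 and 3.3, every center satisfies $\|c-p_0\|\le R$ and the middle inequality of (9), and Algorithm 1 is called at most $4R^2/B^2+1$ times. The total number of cycles is therefore
$$O\Big(\frac{L^2R^2}{B\varepsilon}\Big)=O\Big(L^2\Big(\rho+\frac{\rho^2}{\sqrt N}\Big)\Big).$$
A cycle has fewer than $16N$ visits, two of which call $\Pi$. Since $R/r\le200(M/\varepsilon)^2$ and $\rho\le M/\varepsilon$, both counts follow.

From now on we consider the last call of Algorithm 1. At the end of each of its cycles, $\|v-c\|\le B$ and $\|z\|_*\le B$. Let $\tilde v_k$ be the midpoint of the values of $v$ before and after cycle $k$, and let $\bar v$ be the mean of $\tilde v_1,\dots,\tilde v_\ell$. Summing (8) for slot $0$ gives
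$$\|\bar q-\bar v\|\le(L+1)B/\ell. \tag{10}$$
Since $K$ is convex, $\bar q\in K$, so $\|\hat x-\bar q\|\le r$. Hence $\|\hat x-c\|\le2B+r\le\varepsilon\sqrt N$.

**Step 2. The VIP residual.** For $s\in Z$ we have $\langle As,\hat x-s\rangle\le20rM+5rM=\varepsilon^2/8$, which completes (9).

Let $x'=P_C(\hat x-A\hat x)$, and suppose that $e=\|\hat x-x'\|>\varepsilon$. Since $\hat x\in C$, we have $\langle A\hat x,\hat x-x'\rangle\ge e^2$. Put $t=\varepsilon/(2e)$ and $s=\hat x+t(x'-\hat x)$. Then $s\in Z$, because $\|\bar q-x_0\|\le3R$, and
$$\langle As,\hat x-s\rangle\ge te^2-t^2e^2>\varepsilon^2/4.$$
This contradicts (9).

**Step 3. The mean evaluation point of a constraint.** Fix $i$. From each of its groups choose a slot that is retired last, or never. The *run* of this slot consists of the cycles in which it is active, except for the cycle at whose end it is retired.

By Lemma 3.4 there are at most $L$ runs. They are disjoint blocks of consecutive cycles, and together they miss at most $L\le\ell/2$ cycles. So the chosen slots make at least $\ell$ visits during their runs. Let $\bar y$, $\bar g$ and $\bar w$ be the means of $y$, $g$ and $\hat w$ over these visits.

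Every offset used in a run has norm at most $h$. At the end of a run, the sum of its vectors $g$ equals $-u_j$, and we have $\|u_j\|\le h$ and $m_j\le16hB$. Therefore
$$\|\bar g\|\le\frac{Lh}\ell\le h,\qquad\operatorname{mean}\,\langle g,y-\mathcal T_ic\rangle\le\frac{16LhB}\ell. \tag{11}$$
As $y=\mathcal T_i\hat w+\mathcal T_i\mathcal T_i^*g+u_j$, we obtain $\|\bar y-\mathcal T_i\bar w\|\le2h$.

Identity (8) telescopes on each run. Thus $\bar w$ is within $2L(L+1)B/\ell$ of the mean of the $\tilde v_k$ over the cycles in the runs. That mean lies in $\mathbb B(c,B)$ and is within $2LB/\ell$ of $\bar v$. Using (10), $L\ge3$ and $\ell\ge4L^2$, we conclude that
$$\|\bar y-\mathcal T_ic\|\le4B,\qquad\|\bar y-\mathcal T_i\hat x\|\le2h+r+\frac{4L^2B}\ell. \tag{12}$$

**Step 4. The split residuals.** By Lemma 2.2, (11) and (12),
$$\tfrac52\|G_i\bar y-\bar g\|^2\le\operatorname{mean}\,\langle g,y-\mathcal T_ic\rangle-\langle\bar g,\bar y-\mathcal T_ic\rangle\le\frac{20LhB}{\ell}.$$
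Since $I-S_i=5G_i$ is $2$-Lipschitz, it follows that
$$\|(I-S_i)\mathcal T_i\hat x\|\le9h+2r+\frac{8L^2B}\ell+15\sqrt{\frac{LhB}\ell}\le\Big(\frac14+\frac1{100}+\frac1{18}+\frac{15}{72}\Big)\varepsilon<\varepsilon .$$
This completes the proof. □

We now add the upper level.

**Theorem 3.7.** *Assume (C1), (C2) and $\Omega\ne\emptyset$. Let $F$ be $\eta$-strongly monotone and $\kappa$-Lipschitz, and let $x^*$ solve (1). Choose $c_0\in\mathcal H$ and $R>0$ with*
$$R\ge\|c_0-x^*\|+3\|Fx^*\|/\eta .$$
*Put $\lambda=\eta/\kappa^2$. For $t\ge1$, let $(c_t,\hat x_t)$ be the output of Algorithm 2 with initial point $c_{t-1}-\lambda Fc_{t-1}$, radius $R$ and accuracy $2^{-t}R$.*

*Then $\hat x_t\to x^*$ strongly. Each $\hat x_t$ is a $2^{-t}R$-solution, and computing it takes, in total, $t$ evaluations of $F$ and $O((N2^t+\sqrt N4^t)\log^2N)$ evaluations of the $S_i$.*

*Proof.* Let $a_t=\|c_t-x^*\|$ and $\vartheta=\eta^2/\kappa^2$. Whenever (C3) holds for call $t$, the middle inequality of (9) gives
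$$\begin{aligned}a_t^2&\le a_{t-1}^2-\|c_t-c_{t-1}\|^2-2\lambda\langle Fc_{t-1},c_t-x^*\rangle\\&\le(1-\vartheta)a_{t-1}^2+2\lambda\langle Fx^*,x^*-c_t\rangle .\end{aligned}\tag{13}$$
The second line uses strong monotonicity and
$$2\lambda\kappa a_{t-1}\|c_t-c_{t-1}\|\le\lambda^2\kappa^2a_{t-1}^2+\|c_t-c_{t-1}\|^2.$$
By (13), $a_t\le\max\{a_{t-1},2\|Fx^*\|/\eta\}$. The mapping $I-\lambda F$ is nonexpansive and $\lambda\le1/\eta$. By induction, every initial point and every $c_t$ lies in $\mathbb B(x^*,R)$, so (C3) always holds. The cost is then a geometric sum.

Let $\bar x$ be a weak cluster point of $(c_t)$. By (9) it is also one of $(\hat x_t)$. Hence $\bar x\in C$, and demiclosedness gives $\mathcal T_i\bar x\in\mathrm{Fix}(S_i)$ for all $i$. The last inequality of (9) gives $\langle As,\bar x-s\rangle\le0$ for all $s\in C\cap\mathbb B(x^*,4R)$. Taking $s=\bar x+\theta(x-\bar x)$ with $x\in C$, and letting $\theta\downarrow0$, shows that $\bar x\in\mathrm{VI}(C,A)$.

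Thus $\bar x\in\Omega$, and so $\limsup_t\langle Fx^*,x^*-c_t\rangle\le0$. Now (13) forces $a_t\to0$, and (9) gives $\hat x_t\to x^*$. □

**Remark 3.8.** These results compare with [5] as follows.

(i) They bound the work needed for a prescribed residual. No rate is claimed for $\|\hat x_t-x^*\|$.

(ii) They do not need the weak lower semicontinuity of $\|A(\cdot)\|$ assumed in [5].

(iii) They require a priori bounds, and constraints that are nonexpansive after the reduction in Remark 3.1. Theorem 4.5 shows that the count fails for general demimetric constraints.

## 4. Lower bounds and worst-case examples

Take $\mathcal H_i=\mathcal H=C=\ell_2$, $\mathcal T_i=I$, $A=0$ and $x_0=0$. A *deterministic method* knows $N$, $R$ and $\varepsilon$. It repeatedly submits a pair $(i,x)$ and receives $S_ix$, and finally it outputs a point. Its choices may be arbitrary functions of the earlier answers.

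**Theorem 4.1.** *There are absolute constants $c_*,\rho_*>0$ with the following property. Let $N\ge2$ and $\rho\ge\rho_*$. Suppose that a deterministic method finds an $\varepsilon$-solution for every family of $N$ nonexpansive mappings having a common fixed point in $\mathbb B(0,R)$. Then, on some such family, it makes at least*
$$c_*\Big(N\rho+\frac{\sqrt N\rho^2}{\log^3\rho}\Big)$$
*evaluations.*

We use a resisting oracle [13]. Each example is written in finitely many orthonormal coordinates, and its mappings act as the identity on the orthogonal complement of these coordinates.

The basis vectors are chosen during the run. To *open* a coordinate means to choose its unit vector orthogonal to those already chosen and to all points submitted so far. A coordinate that is still *closed* thus vanishes at all those points. When the method stops, the remaining coordinates are opened orthogonally to its output as well.

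Until further notice, let $N\ge7$ and $q=\lfloor(N-1)/3\rfloor\ge2$. Unused mappings are the identity.

Every example has coordinates $b_0,\dots,b_n$ and $2q$ *link mappings*, of which $q$ are called even and $q$ odd. *Link $k$* is the equation $b_k=b_{k-1}$, and it is assigned to one or more mappings of the parity of $k$. A link mapping is the projection onto the subspace defined by its links. These links involve disjoint pairs of coordinates, so its squared residual is
$$\tfrac12\sum(b_k-b_{k-1})^2, \tag{14}$$
summed over its links.

The run is divided into stages $1,\dots,n$. The coordinate $b_0$ is open from the start. At the end of stage $k$ we open $b_k$, and we assign link $k$ only to mappings that were not evaluated in that stage. The link mappings can then be answered consistently. Indeed, in stage $k$ the earlier links are known, link $k$ belongs to no evaluated mapping, and the later links involve only closed coordinates. If the method stops before the end of stage $n$, its output has $b_n=0$.

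The first example adapts the deterministic construction of [18].

**Example 4.2** (the term $N\rho$). Put $n=\lfloor\rho/6\rfloor$ and $\beta=4\sqrt n\,\varepsilon$. Add the projection onto $\{b_0=\beta\}$. Let each stage have $\lfloor q/2\rfloor$ evaluations, and assign link $k$ to all mappings of its parity that were not evaluated in stage $k$.

The point with all $b_k=\beta$ is a common fixed point, of norm at most $6n\varepsilon\le R$. Each link belongs to at least $q/2$ mappings. Summing (14) over the $2q$ link mappings, we find that an $\varepsilon$-solution satisfies $\sum_k(b_k-b_{k-1})^2\le8\varepsilon^2$. Hence
$$b_n\ge\beta-\varepsilon-\sqrt{8n}\,\varepsilon>0 .$$
So at least $n\lfloor q/2\rfloor$ evaluations are necessary.

For the second term we must stop the errors from accumulating along the chain. We use two mappings that agree on a line, one of which penalizes intermediate values. Define $\theta\in(0,\pi/12)$ by $\tan\theta=1/(4\sqrt q)$.

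**Lemma 4.3.** *There are nonexpansive mappings $\Phi,\Psi:\mathbb R^2\to\mathbb R^3$ such that, for all $a,s\in\mathbb R$ and $\beta\ge0$:*

(i) *$\Phi(a,0)=\Psi(a,0)$;*

(ii) *$\Phi(\beta,\beta\tan\theta)=(\beta,\beta\tan\theta,0)$ and $\Psi(\beta,\beta)=(\beta,\beta,0)$;*

(iii) *$\Psi_3(a,s)\ge\frac12q^{-1/4}\min\{s,a-s\}$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb R^2\times\{0\}$, and write $e(\varphi)=(\cos\varphi,\sin\varphi,0)$. Let $\Phi$ be the identity on the half-plane $s\ge a\tan\theta$, and the reflection in its boundary on the other half-plane. Then $\Phi e(0)=e(2\theta)$ and $\Phi e(\pi/4)=e(\pi/4)$.

Define $\psi\in(0,\pi/2)$ by $\cos\psi\cos(\pi/8-\theta)=\cos(\pi/8)$. The unit vector
$$\nu=\cos\psi\;e(\pi/8+\theta)+(0,0,\sin\psi)$$
makes the angle $\pi/8$ with both $e(2\theta)$ and $e(\pi/4)$.

Let $\Psi=\Phi$ outside the sector $0\le s\le a$. On the two halves of this sector, let $\Psi$ be linear, with
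$$e(0)\mapsto e(2\theta),\qquad e(\pi/8)\mapsto\nu,\qquad e(\pi/4)\mapsto e(\pi/4).$$
Both mappings are continuous, and they are isometric on each of finitely many convex cones covering the plane. Hence they are nonexpansive. Properties (i) and (ii) hold by construction.

On the sector,
$$\Psi_3(a,s)=\frac{\sin\psi}{\sin(\pi/8)}\min\Big\{s,\frac{a-s}{\sqrt2}\Big\}.$$
Moreover,
$$\sin^2\psi\ge\cos^2(\pi/8-\theta)-\cos^2(\pi/8)=\sin\theta\,\sin(\pi/4-\theta)\ge\tfrac12\sin\theta .$$
Together with $\sin^2(\pi/8)<1/6$ and $\sin\theta\ge1/(6\sqrt q)$, this gives (iii) on the sector. Outside it, $\Psi_3=0$ and the minimum in (iii) is negative. □

**Example 4.4** (the term $\sqrt N\rho^2$). Let $d\ge1$ be an integer such that
$$144\sqrt q\;2^d\,d\,(d+2)^2\le\rho^2. \tag{15}$$
Put $n=2^d$, $\Delta=6q^{1/4}\varepsilon$ and $\beta=(d+2)\Delta$. For $1\le k\le n$, let $n_k$ be the largest power of two dividing $k$, and put $\pi(k)=k-n_k$. This is the parent function of a binary indexed tree [9].

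*The mappings.* Block $k$ has coordinates $a_k$ and $w_k$, together with $q$ *lines* $(s_{k,i,1},\dots,s_{k,i,n_k})$ for $1\le i\le q$. One index $i_k$ will be special, and $b_k$ denotes the last coordinate $s_{k,i_k,n_k}$ of that line.

Besides the link mappings we use $U_0,U_1,\dots,U_q$. The mapping $U_0$ is the projection onto
$$\{b_0=\beta,\ \ w_k=0,\ \ a_k=b_{\pi(k)}\quad(1\le k\le n)\}.$$
For $i\ge1$, the mapping $U_i$ acts in every block $k$ on $a_k$, line $i$ and $w_k$ by
$$(a,s_1,\dots,s_{n_k},w)\mapsto(X_1,X_2,s_1,\dots,s_{n_k-1},X_3).$$
Here $X=\Psi(a,s_{n_k})$ if $i=i_k$, and $X=\Phi(a,s_{n_k})$ otherwise. The other coordinates are unchanged. All these mappings are nonexpansive.

A common fixed point $p$ is obtained by setting $w_k=0$, giving the value $\beta$ to $b_0$, to the $a_k$ and to the special lines, and giving the value $\beta\tan\theta$ to the other lines. Since $\sum_kn_k=n(1+d/2)$, condition (15) gives
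$$\|p\|^2\le\beta^2\Big(1+n+\tfrac{17}{16}\,n(1+d/2)\Big)\le4nd\beta^2\le R^2 .$$

*The answers.* Each stage has $q-1$ evaluations. The $w_k$ are open from the start, and $a_k$ is opened together with $b_{\pi(k)}$. The projection $U_0$ acts separately on each $w_k$ and on each set $\{b_l\}\cup\{a_k:\pi(k)=l\}$. Each such set is entirely open or entirely closed, so $U_0$ can be answered.

Consider block $k$ in an evaluation of $U_i$, where $i\ge1$.

- Before stage $\pi(k)+1$, the coordinate $a_k$ and all lines are closed. The block output is zero, whatever $i_k$ will be.
- In stages $\pi(k)+1,\dots,k$, we answer using $\Phi$ and open the next coordinate of line $i$, if one remains. These stages contain at most $(q-1)n_k$ evaluations, so some $U_i$ with $i\ge1$ is evaluated fewer than $n_k$ times in them. At the end of stage $k$ we choose that index as $i_k$. The last coordinate of its line is still closed, so by Lemma 4.3(i) all earlier answers agree with $\Psi$.
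- We then open the whole block, which is known from this time on.

At the end of stage $k$ we also assign link $k$ to a mapping of its parity that was not evaluated in that stage.

*The output.* An $\varepsilon$-solution satisfies $b_0\ge\beta-\varepsilon$ and $|w_k|\le\varepsilon$, as well as
$$|b_k-b_{k-1}|\le\sqrt2\,\varepsilon,\qquad|a_k-b_{\pi(k)}|\le\sqrt2\,\varepsilon,\qquad|w_k-\Psi_3(a_k,b_k)|\le\varepsilon .$$
By Lemma 4.3(iii),
$$\min\{b_k,\ a_k-b_k\}\le4q^{1/4}\varepsilon .$$
If $b_{k-1}\ge\Delta$, then $b_k>4q^{1/4}\varepsilon$. The minimum is then attained by its second entry, and hence $b_k\ge b_{\pi(k)}-\Delta$.

Let $\omega(k)\le d$ be the number of ones in the binary expansion of $k$. Since $\omega(\pi(k))=\omega(k)-1$, induction gives
$$b_k\ge\beta-(1+\omega(k))\Delta\ge\Delta\qquad(0\le k\le n).$$
In particular $b_n\ne0$, so at least $n(q-1)$ evaluations are necessary.

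*Proof of Theorem 4.1.* First let $N\ge7$. Example 4.2 gives the first term. If (15) holds for some $d\ge1$, the largest such $d$ makes $2^d$ at least a constant multiple of $\rho^2/(\sqrt q\log^3\rho)$, and Example 4.4 gives the second term. If there is no such $d$, then $\sqrt N\rho^2=O(N)$, and the first term suffices.

Now let $2\le N\le6$. Given seven mappings on $\mathcal H$, equip $\mathcal H^7$ with the norm $(\frac17\sum\|x_i\|^2)^{1/2}$. Consider the product mapping, the projection onto the diagonal, and $N-2$ identities. The radius $R$ is unchanged, and each evaluation costs at most seven original evaluations.

If $(x_i)$ is an $\varepsilon$-solution with mean $\bar x$, then $\|x_i-\bar x\|$ and $\|x_i-S_ix_i\|$ are at most $\sqrt7\,\varepsilon$. So $\bar x$ is an $8\varepsilon$-solution for the seven mappings. The bound for $N=7$ therefore applies, with adjusted constants. □

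Theorem 3.6 accommodates a pseudomonotone constraint by evaluating it many times. No prescribed number of evaluations achieves this for a demimetric constraint.

**Theorem 4.5.** *Let $N\ge7$, $\rho\ge8$ and $P\in\mathbb N$. Consider families consisting of $N-1$ orthogonal projections and one Lipschitz $0$-demimetric mapping $S$, with $I-S$ demiclosed at zero and with a common fixed point in $\mathbb B(0,R)$. Suppose that a deterministic method finds an $\varepsilon$-solution for every such family, evaluating $S$ at most $P$ times. Then, on some family, it evaluates the projections at least $c_{**}N\rho^2$ times, where $c_{**}>0$ is absolute.*

*Proof.* Put $n=\lfloor\rho^2/64\rfloor$, $\beta=4\varepsilon$ and $\beta'=R/\sqrt{2P}$. Use the link mappings, with $q-1$ evaluations of them per stage. Add coordinates $t_1,\dots,t_P$, and let $t_0$ denote the constant $\beta'$. Define $S=I+E$, where
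$$\begin{aligned}E_{t_l}&=\min\{t_{l-1}^+,(\beta'-t_l)^+\}&&(1\le l\le P),\\ E_{b_0}&=(\beta-b_0)^+,\\ E_{b_k}&=\min\{b_k^++t_P^+,(\beta-b_k)^+\}&&(1\le k\le n).\end{aligned}$$

The fixed points of $S$ are exactly the points with $t_l\ge\beta'$ and $b_k\ge\beta$ for all $l$ and $k$. For such a point $p$, each coordinate of $Ex$ lies between $0$ and the positive part of the corresponding coordinate of $p-x$. Hence $\langle x-Sx,x-p\rangle\ge\|x-Sx\|^2$, and $S$ is $0$-demimetric. The mapping $E$ is Lipschitz and depends on finitely many coordinates, so it is demiclosed. The point with $t_l=\beta'$ and $b_k=\beta$ is a common fixed point of norm at most $R$.

The $l$-th evaluation of $S$ opens $t_l$. At every point submitted to $S$ we thus have $t_P=0$, so $E_{b_k}=0$ whenever $b_k$ is closed. All answers are therefore consistent.

An $\varepsilon$-solution has $b_0\ge3\varepsilon$. If $b_{k-1}\ge3\varepsilon$, then (14) gives $b_k>\varepsilon$, and $E_{b_k}\le\varepsilon$ then forces $b_k\ge3\varepsilon$. So $b_n\ne0$, which requires $n(q-1)$ evaluations of link mappings. □

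Since Algorithm 1.1 needs at most $N(4\rho^2+1)$ evaluations, it has the optimal deterministic order for $0$-demimetric constraints when $N\ge7$ and $\rho\ge8$.

## 5. Conclusions

For nonexpansive split constraints and large $\rho$, the dimension-free deterministic number of constraint evaluations is $N\rho+\sqrt N\rho^2$, up to logarithmic factors. Symmetric sweeps with dyadic corrections attain this count in the presence of a Lipschitz pseudomonotone VIP. With an a priori bound, they also give a strongly convergent method for the bilevel problem. For demimetric constraints, with $N\ge7$, the order $N\rho^2$ of the maximal-residual rule cannot be improved deterministically. The exact logarithmic factors and the best simultaneous count for the pseudomonotone operator remain open.

## 6. List of abbreviations

(a) BPVIP: bilevel pseudomonotone variational inequality problem.

(b) SCFPP: split common fixed point problem.

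(c) VIP: variational inequality problem.

## References

[1] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[2] Å. Björck, T. Elfving, *Accelerated projection methods for computing pseudoinverse solutions of systems of linear equations*, BIT, **19**(1979), 145-163.

[3] X. Cai, A. Alacaoglu, J. Diakonikolas, *Variance reduced Halpern iteration for finite-sum monotone inclusions*, arXiv:2310.02987.

[4] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, *Thinking inside the ball: near-optimal minimization of the maximal loss*, arXiv:2105.01778.

[5] L.C. Ceng, D. Ghosh, H. ur Rehman, X. Zhao, *Modified subgradient extragradient for bilevel pseudomonotone variational inequality with split common fixed point problem constraint*, Fixed Point Theory, **26**(2025), no. 2, 409-440.

[6] Y. Censor, A. Segal, *The split common fixed point problem for directed operators*, J. Convex Anal., **16**(2009), 587-600.

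[7] K.L. Clarkson, *Las Vegas algorithms for linear and integer programming when the dimension is small*, J. ACM, **42**(1995), 488-499.

[8] M. Eslamian, A. Kamandi, *A novel method for hierarchical variational inequality with split common fixed point constraint*, J. Appl. Math. Comput., **70**(2024), 1837-1857.

[9] P.M. Fenwick, *A new data structure for cumulative frequency tables*, Softw. Pract. Exper., **24**(1994), 327-336.

[10] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.

[11] I.V. Konnov, *Combined Relaxation Methods for Variational Inequalities*, Springer, 2001.

[12] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett., **15**(2021), 405-418.

[13] A.S. Nemirovski, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] Y. Nesterov, *Smooth minimization of non-smooth functions*, Math. Program., **103**(2005), 127-152.

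[15] J. Park, E.K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, Proc. 39th International Conference on Machine Learning, 2022.

[16] W. Takahashi, *The split common fixed point problem and the shrinking projection method in Banach spaces*, J. Convex Anal., **24**(2017), 1015-1028.

[17] D.V. Thong, N.A. Triet, X.H. Li, Q.L. Dong, *Strong convergence of extragradient methods for solving bilevel pseudo-monotone variational inequality problems*, Numer. Algorithms, **83**(2020), 1123-1143.

[18] B. Woodworth, N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems, **29**(2016).

[19] Q. Zhou, *Optimal oracle complexity for finite-sum monotone inclusions*, arXiv:2610.05038.
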